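# A Short Proof of Asymptotic Normality for the Minimum GSB\* Divergence Estimator, with an Envelope Condition When A > 1

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous models, a minimum divergence estimator can be obtained by smoothing the data and the model with one kernel of fixed bandwidth. For the generalized S-Bregman (GSB) divergence, the resulting estimating equation has been stated to have consistent, asymptotically normal roots under seven assumptions. We give a short proof for bounded kernels, after correcting a misprinted weight and a misprinted constant. It rests on an exact factorization and one moment inequality, and never differentiates the empirical estimating function. When the exponent $A$ of the divergence lies in $(0,1]$, the seven assumptions suffice. When $A>1$ we also use an envelope condition. For $1<A\le 3/2$ this moves a supremum inside one of the assumed integrals, and is automatic for a scalar parameter. For every $A>3/2$ we show that the theorem is false without a further condition, and that the exponent in ours cannot be improved.

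**Keywords—** GSB Divergence, Basu–Lindsay approach, Estimating equation, Asymptotic normality, Heavy tails

## 1 Introduction

Density-based divergences are a standard route to estimators that are both robust and efficient. In a continuous model they usually require a smoothed version of the data, as in Beran (1977). Basu and Lindsay (1994) smooth the model as well, which allows the bandwidth to stay fixed. Ghosh and Basu (2017) applied this device to the S-divergence. The paper considered here, cited as [S], applies it to the GSB divergence of Basak and Basu (2021). Its Theorem 1 asserts that the estimating equation has a consistent and asymptotically normal sequence of roots.

The existing argument descends from Lindsay (1994). In [S], six lemmas linearize the estimating function at one point by means of Hellinger residuals, and the rest is referred to the discrete case. Ghosh (2015) writes out that remaining part for the S-divergence. It involves a cubic expansion of the empirical divergence, convergence of its Hessian, bounds on seven random third-order terms, and a second expansion for the limit law. Roy et al. (2026) also work through the empirical gradient and Hessian, for a related family. Kuchibhotla and Basu (2017) study the minimizer itself for the class of disparities.

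We observe that the random part of the estimating function is the integral of a product, with one factor free of the parameter and the other free of the data. A moment of order $3/2$ controls the first factor. One application of dominated convergence then gives an expansion on a whole neighbourhood, from which existence, consistency and normality follow. No Hellinger residuals or random derivatives are needed.

Three ingredients are borrowed. Combining a pointwise variance bound with dominated convergence comes from Lindsay (1994) and Basu and Lindsay (1994). Normalizing a remainder by $1+\sqrt n|\theta-\theta^g|$ comes from Huber (1967) and Pakes and Pollard (1989). Finding roots by Brouwer's theorem goes back to Aitchison and Silvey (1958).

With the misprints corrected as in Section 3, the outcome depends on the exponent $A$.

1. For $0<A\le1$, we prove the theorem under the assumptions of [S].
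2. For $1<A\le3/2$, we do the same if the parameter is scalar, or if $\alpha\ge0$ and the smoothed true density satisfies $\int(g^*)^{1/4}<\infty$. Otherwise we need the supremum over the parameter inside the first integral of Assumption 5. We have not settled whether this strengthening can be avoided.
3. For $A>3/2$, the theorem is false under the assumptions of [S]. We prove it under an envelope condition with the best possible exponent.

The earlier argument does not cover $A>1$. It bounds the linearization error by a multiple of a squared Hellinger residual. For a large Pearson residual $\delta$, the former grows like $\delta^A$ and the latter only like $\delta$.

Section 2 sets up the estimating equation and its factorization. Section 3 contains the theorem and its proof. Section 4, which the proof does not use, examines the assumptions. Section 5 concludes.

## 2 The GSB Divergence and Its Estimating Equation

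Fix $\alpha\ge-1$ and $\beta,\lambda\in\mathbb R$, and put $A=1+\lambda(1-\alpha)$ and $B=1+\alpha-A$. The GSB divergence is

$$
D^*(g,f)=\int\Big\{e^{\beta f^A}(\beta f^A-\beta g^A-1)+e^{\beta g^A}+\frac{g^{A+B}-f^{A+B}}{B}-(g^A-f^A)\frac{A+B}{AB}f^B\Big\}dx, \tag{1}
$$

with $B=0$ understood as a limit. Throughout, $A>0$: this exponent is non-negative in the construction of [S], and (1) divides by it. Write

$$
K(\delta)=\frac{(1+\delta)^A-1}{A},\qquad v(z)=A^2\beta^2e^{\beta z^A}z^{2A-1}+(A+B)z^{A+B-1}.
$$

The derivative of the integrand of (1) with respect to $f$ is $-K(g/f-1)v(f)$.

Let $X_1,\dots,X_n$ be independent with density $g$, and let $\{f_\theta:\theta\in\Theta\subset\mathbb R^p\}$ be the model. The bandwidth $h$ is fixed, and the kernel $W(x,y,h)$ is a density in $x$ bounded by a constant $M$, as in [S]. Set

$$
g_n^*(x)=\frac1n\sum_{i=1}^nW(x,X_i,h),\qquad g^*(x)=Eg_n^*(x),\qquad f_\theta^*(x)=\int W(x,y,h)f_\theta(y)\,dy.
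$$

All three are at most $M$. Let $\tilde u_\theta=\nabla\log f_\theta^*$, where $\nabla$ acts on $\theta$, and let $v_\theta=v(f_\theta^*)$. The estimating equation, Equation (14) of [S], is

$$
\Psi_n(\theta):=\int K\Big(\frac{g_n^*}{f_\theta^*}-1\Big)f_\theta^*\,v_\theta\,\tilde u_\theta\,dx=0. \tag{2}
$$

Let $\Psi(\theta)=\int\psi_\theta\,dx$ be the same integral with $g^*$ in place of $g_n^*$. Subtracting the two integrands gives the factorization

$$
\Psi_n(\theta)-\Psi(\theta)=\int Z_n\,a_\theta\,dx,\qquad
Z_n=g^*K\Big(\frac{g_n^*}{g^*}-1\Big),\qquad
a_\theta=\Big(\frac{g^*}{f_\theta^*}\Big)^{A-1}v_\theta\,\tilde u_\theta. \tag{3}
$$

Almost surely, $g_n^*$ vanishes almost everywhere on $\{g^*=0\}$. That set contributes nothing to the difference, so we omit it in (3), in (5) and in Lemma 1.

The best fitting parameter $\theta^g$ minimizes $D^*(g^*,f_\theta^*)$ and is interior to $\Theta$. Define

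$$
J=-\int\nabla\psi_{\theta^g}\,dx,\qquad U(y)=\int W(x,y,h)\,a_{\theta^g}(x)\,dx,\qquad V=\operatorname{Var}U(X_1). \tag{4}
$$

As the statement in [S] presupposes, the integrals defining $D^*(g^*,f^*_{\theta^g})$, $\Psi(\theta^g)$ and $J$ are taken to converge absolutely.

## 3 Asymptotic Distribution of the Roots

Let $\omega$ be a small closed ball centred at $\theta^g$. The assumptions are numbered as in [S].

1. The model is identifiable.
2. The support of $f_\theta^*$ does not depend on $\theta$. The integrals in (2)–(4) are over this support.
3. For almost every $x$, $f_\theta^*(x)$ is three times differentiable on $\omega$. This is the only part of the smoothness assumption of [S] that we use.
4. $J$ is positive definite.
5. $\sup_{\theta\in\omega}\int(g^*)^{1/2}v_\theta\big(|\tilde u_\theta|+|\tilde u_\theta|^2+|\nabla\tilde u_\theta|\big)dx<\infty$.
6. There is a function $H(x)$ with $\sup_{\theta\in\omega}\int(g^*+f_\theta^*)H\,dx<\infty$ such that, on $\omega$,
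$$v_\theta\big(|\tilde u_\theta|^3+|\tilde u_\theta||\nabla\tilde u_\theta|+|\nabla^2\tilde u_\theta|\big)\le H.$$
7. $(g^*/f_\theta^*)^{A-1}$ is bounded uniformly in $x$ and $\theta\in\omega$.

We have corrected two misprints. First, Assumptions 5 and 6 and the variance formula (36) of [S] print the weight $f_\theta^*v_\theta$ in place of $v_\theta$. The weight $v_\theta$ is the one that [S] uses in its Equations (23) and (35). For $\beta=0$ it also appears in all three corresponding places in Ghosh and Basu (2017). Example 2 below shows that the theorem fails with the printed weights. Second, the matrix in Equation (18) of [S] equals $AJ$, whereas its stated specialization (19) equals $J$.

In addition, [S] writes $g_n^*$ for $g^*$ in Assumption 5. A bound on those integrals for all $n$ implies ours, by the strong law and Fatou's lemma.

Put $\kappa=\min(1/2,\,2-A)$. The envelope condition, used only when $A>1$, is

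$$
\int(g^*)^\kappa\sup_{\theta\in\omega}v_\theta|\tilde u_\theta|\,dx<\infty. \tag{5}
$$

Below, $C$ and $c$ denote positive constants that do not depend on $x$, $\theta$ or $n$.

**Lemma 1.** *Let $R_n=Z_n-(g_n^*-g^*)$. At each $x$,*

$$
\sqrt n\,E|R_n|\to0\qquad\text{and}\qquad\sqrt n\,E|R_n|+\sqrt n\,E|Z_n|\le C(g^*)^\kappa.
$$

*If $A\le1$, then also $E|Z_n|\le Cg^*$.*

*Proof.* Put $\varepsilon=g_n^*/g^*-1$, so that $R_n=g^*\{K(\varepsilon)-\varepsilon\}$. Since $0\le W\le M$,

$$
E|\varepsilon|\le2,\qquad E\varepsilon^2\le\frac{M}{ng^*},\qquad\max(1,|\varepsilon|)\le\frac M{g^*}.
$$

The function $K(\varepsilon)-\varepsilon$ is continuous on $[-1,\infty)$. It is $O(\varepsilon^2)$ at zero and $O(\varepsilon^{2-\kappa})$ at infinity, because $2-\kappa=\max(3/2,A)$. Hence

$$
|K(\varepsilon)-\varepsilon|\le C|\varepsilon|^{3/2}\max(1,|\varepsilon|)^{1/2-\kappa}\le C|\varepsilon|^{3/2}(g^*)^{\kappa-1/2}.
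$$

By the Cauchy–Schwarz inequality, $E|\varepsilon|^{3/2}\le(E\varepsilon^2)^{1/2}(E|\varepsilon|)^{1/2}$. Therefore

$$
\sqrt n\,E|R_n|\le C(g^*)^\kappa(E|\varepsilon|)^{1/2},
$$

and the last factor is bounded and tends to zero. For $Z_n$, add the bound $\sqrt n\,E|g_n^*-g^*|\le(Mg^*)^{1/2}\le C(g^*)^\kappa$. Finally, $|K(\varepsilon)|\le|\varepsilon|/A$ when $A\le1$. ∎

**Theorem 1.** *In the setting of Section 2, suppose that Assumptions 1–7 hold. If $A>1$, suppose also that (5) holds. Then there is a sequence $\theta_n^*\xrightarrow{p}\theta^g$ that solves (2) with probability tending to one. Every such sequence satisfies*

$$
\sqrt n(\theta_n^*-\theta^g)\xrightarrow{d}N_p\big(0,\,J^{-1}VJ^{-1}\big).
$$

*Proof.* **Step 1: the population equation.** Each term of $v$ is a non-negative multiple of $z^de^{\beta z^A}$ or $z^d$, for some $d$. So for any fixed $b$, the function $\phi(z)=z^bv(z)$ satisfies $|z\phi'|+|z^2\phi''|\le C\phi$ on $(0,M]$. Use this with $b=1-A$ and $b=1$ to differentiate $a_\theta$ and $\psi_\theta=(g^*a_\theta-f_\theta^*v_\theta\tilde u_\theta)/A$. Since $\nabla f_\theta^*=f_\theta^*\tilde u_\theta$, Assumptions 6 and 7 give

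$$
\begin{aligned}
|a_\theta|&\le Cv_\theta|\tilde u_\theta|, &\qquad |\nabla a_\theta|&\le Cv_\theta\big(|\tilde u_\theta|^2+|\nabla\tilde u_\theta|\big),\\
|\nabla^2a_\theta|&\le CH, & |\nabla^2\psi_\theta|&\le C(g^*+f_\theta^*)H.
\end{aligned} \tag{6}
$$

Thus $\int|\nabla^2\psi_\theta|\,dx$ is bounded on $\omega$. By integration along segments from $\theta^g$, so are $\int|\nabla\psi_\theta|\,dx$ and $\int|\psi_\theta|\,dx$. Fubini's theorem along segments now shows that $\Psi$ is Lipschitz and equals $-\nabla D^*(g^*,f_\theta^*)$. In particular $\Psi(\theta^g)=0$, and Taylor's formula with integral remainder gives

$$
|\Psi(\theta)+J(\theta-\theta^g)|\le C|\theta-\theta^g|^2. \tag{7}
$$

**Step 2: a uniform expansion.** Let

$$
S_n=\sqrt n\int(g_n^*-g^*)\,a_{\theta^g}\,dx=\frac1{\sqrt n}\sum_{i=1}^n\{U(X_i)-EU(X_i)\}.
$$

By Minkowski's inequality, $(E|U(X_1)|^2)^{1/2}\le\int(Mg^*)^{1/2}|a_{\theta^g}|\,dx$, which is finite by (6) and Assumption 5. So $S_n\xrightarrow{d}N_p(0,V)$.

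Write $t=\sqrt n(\theta-\theta^g)$, and define

$$
m_n(x)=\sup_{\theta\in\omega}\frac{|a_\theta(x)-a_{\theta^g}(x)|}{1+|t|},\qquad
\eta_n=\sqrt n\int\big(|R_n||a_{\theta^g}|+|Z_n|\,m_n\big)dx.
$$

Since $Z_na_\theta=(g_n^*-g^*)a_{\theta^g}+R_na_{\theta^g}+Z_n(a_\theta-a_{\theta^g})$, Equations (3) and (7) yield

$$
\big|\sqrt n\,\Psi_n(\theta)-S_n+Jt\big|\le\big(\eta_n+C|\theta-\theta^g|\big)(1+|t|)\qquad\text{for all }\theta\in\omega. \tag{8}
$$

We claim that $E\eta_n\to0$. By (6) and the mean value theorem, $\sqrt n\,m_n\le L:=|\nabla a_{\theta^g}|+CH$. Assumptions 5 and 6, with $g^*\le M$, give $\int g^*L\,dx<\infty$. By Lemma 1, the integrand

$$
\sqrt n\,E|R_n|\,|a_{\theta^g}|+\sqrt n\,E|Z_n|\,m_n
$$

of $E\eta_n$ tends to zero almost everywhere, and it is at most

$$
C(g^*)^{1/2}|a_{\theta^g}|+Cg^*L\quad\text{if }A\le1,\qquad\quad C(g^*)^\kappa\sup_{\theta\in\omega}|a_\theta|\quad\text{if }A>1.
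$$

Both bounds are integrable, the second by (5). Dominated convergence proves the claim.

The same bounds, with $\sup_\omega|a_\theta|\le|a_{\theta^g}|+CL$ when $A\le1$, show that $\int|Z_n|\sup_\omega|a_\theta|\,dx$ has finite mean. By (3), $\Psi_n$ is therefore almost surely well defined and continuous on $\omega$.

**Step 3: the roots.** For large $n$, consider the continuous map

$$
t\mapsto t+J^{-1}\sqrt n\,\Psi_n(\theta^g+t/\sqrt n)
$$

on the ball $|t|\le n^{1/4}$. By (8), its norm is $o_p(n^{1/4})$ uniformly on the ball. With probability tending to one it thus maps the ball into itself, and then it has a fixed point by Brouwer's theorem. A fixed point gives a root of (2) within $n^{-1/4}$ of $\theta^g$. Let $\theta_n^*$ be the root in $\omega$ nearest to $\theta^g$, with ties broken lexicographically and $\theta_n^*=\theta^g$ if there is none. This sequence is consistent.

For any consistent sequence of roots, put $t_n=\sqrt n(\theta_n^*-\theta^g)$. Then (8) gives $|Jt_n-S_n|\le o_p(1)(1+|t_n|)$. As $J$ is invertible and $S_n=O_p(1)$, this forces $t_n=O_p(1)$, and hence $t_n=J^{-1}S_n+o_p(1)$. The matrix $J$ is symmetric, being an integral of Hessians, so the limit is as stated. ∎

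At the model, where $g=f_\theta$, we have $a_\theta=v_\theta\tilde u_\theta$ and

$$
J=\int f_\theta^*v_\theta\tilde u_\theta\tilde u_\theta^T\,dx,\qquad V=\operatorname{Var}\int W(x,X_1,h)\,v_\theta\tilde u_\theta\,dx.
$$

These are the matrices $J^*$ and $V^*$ of [S].

## 4 The Role of the Assumptions

We first identify cases in which the envelope condition adds nothing.

**Corollary 1.** *Let $1<A\le3/2$ and let Assumptions 1–7 hold. The conclusion of Theorem 1 holds if either (i) $p=1$, or (ii) $\alpha\ge0$ and $\int(g^*)^{1/4}dx<\infty$.*

*Proof.* We verify (5), in which $\kappa=1/2$. In case (i), differentiating as in Step 1 gives

$$
\sup_\omega v_\theta|\tilde u_\theta|\le v_{\theta^g}|\tilde u_{\theta^g}|+C\int_\omega v_\theta\big(|\tilde u_\theta|^2+|\nabla\tilde u_\theta|\big)d\theta,
$$

and Assumption 5 applies. In case (ii), $v$ is bounded on $(0,M]$, so $v_\theta|\tilde u_\theta|\le CH^{1/3}$. Hölder's inequality gives

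$$
\int(g^*)^{1/2}H^{1/3}\le\Big(\int g^*H\Big)^{1/3}\Big(\int(g^*)^{1/4}\Big)^{2/3}<\infty.\qquad∎
$$

On the real line, the integral in (ii) is finite whenever $g^*$ has a finite fourth moment, again by Hölder's inequality.

Both counterexamples use the following correctly specified model. Take $\alpha=\beta=0$, so that $v\equiv1$ and $A=1+\lambda$. Use the Epanechnikov kernel, supported on $|x-y|\le1$. For $r>1$ and $s\ge0$, let $g(y)\propto(1+|y|)^{-r}$. Let $q(y)=(1+|y|)^{-s}$ for $|y|>1$, and on $[-1,1]$ let $q$ be the constant that makes $\int gq=0$. Set

$$
f_\theta=g(1+\theta q),\qquad\Theta=\{\theta:|\theta|\sup|q|<1/2\}.
$$

With $q^*(x)=g^*(x)^{-1}\int W(x,y,h)g(y)q(y)\,dy$, we have

$$
f_\theta^*=g^*(1+\theta q^*),\qquad\tilde u_\theta=\frac{q^*}{1+\theta q^*},\qquad\nabla\tilde u_\theta=-\tilde u_\theta^2,\qquad\nabla^2\tilde u_\theta=2\tilde u_\theta^3.
$$

Here $|q^*|\le\sup|q|$ and $g^*(x)\asymp(1+|x|)^{-r}$, while $q^*(x)\asymp|x|^{-s}$ for $|x|>2$. Also $\theta^g=0$ and $J=\int g^*(q^*)^2>0$. The model is linear in $\theta$, and the score and its derivatives are bounded. So Assumptions 1–4, 6 and 7 hold, both as stated here and as printed in [S].

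**Example 1.** *(No roots when $A>3/2$.)* Fix $A>3/2$ and any $\gamma>2-A$. Choose $r$ just above $1$ and $s$ just below $A-1$, so that

$$
s>1/2,\qquad r+s<A,\qquad\gamma r+s>1.
$$

Then $q^*\in L^2$, and $\int\varphi^{1/2}|q^*|\le\|q^*\|_2$ for every density $\varphi$. Assumption 5 therefore holds with $g^*$ or $g_n^*$, with either weight, and even with the supremum inside the integral. Condition (5) holds with $\gamma$ in place of $\kappa$.

Since $\int f_\theta^*\tilde u_\theta=0$,

$$
A\,\Psi_n(\theta)=\int(g_n^*)^A(f_\theta^*)^{1-A}\tilde u_\theta\,dx.
$$

The integrand is bounded on $|x|\le2$ and non-negative elsewhere. Let $T=\max_i|X_i|$. If $T>3$, keeping only the kernel term of that observation on $|x|>2$ gives

$$
\inf_{\theta\in\Theta}\Psi_n(\theta)\ge c\,n^{-A}T^d-C,\qquad d=r(A-1)-s.
$$

Because $r+s<A$, we have $d>A(r-1)$, so we can choose $b$ with $A/d<b<1/(r-1)$. Then $P(T\le n^b)\le(1-cn^{-b(r-1)})^n\to0$, while $n^{bd-A}\to\infty$. With probability tending to one, (2) has no root anywhere in $\Theta$.

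Thus Theorem 1 of [S] fails for every $A>3/2$, and in that range $\kappa=2-A$ cannot be replaced in (5) by any larger exponent.

**Example 2.** *(The printed weights do not suffice.)* Take $A=1/2$, $s=0$ and $1<r<3/2$. Assumption 5 holds with the printed weight $f_\theta^*v_\theta$, because $g^*\in L^2$. Now $Z_n=2(\sqrt{g_n^*g^*}-g^*)$, and $g_n^*$ vanishes on a subset of $[0,3n]$ of measure at least $n$. Hence

$$
\int Z_n\,dx=-\int\big(\sqrt{g_n^*}-\sqrt{g^*}\big)^2dx\le-c\,n^{1-r}.
$$

The function $a_\theta$ is bounded, and it equals the constant $(1+\theta)^{-1/2}$ on $|x|>2$. Also $|\Psi(\theta)|\le C|\theta|$, and $\int_{-2}^2|Z_n|\,dx=O_p(n^{-1/2})$ by Lemma 1. Equation (3) gives, uniformly on $\Theta$,

$$
\Psi_n(\theta)\le C|\theta|-c\,n^{1-r}+O_p(n^{-1/2}).
$$

Since $r<3/2$, every sequence of roots satisfies $\sqrt n\,|\theta_n^*|\xrightarrow{p}\infty$.

## 5 Conclusion

Separating the data from the parameter reduces the asymptotics of the GSB\* estimating equation to one moment inequality and one uniform expansion. For bounded kernels and the corrected assumptions, this proves the theorem of [S] for $0<A\le1$, and for $A>1$ under the envelope condition (5). Some additional condition is necessary when $A>3/2$. Whether (5) can be dropped for $1<A\le3/2$ outside the two cases of Corollary 1 is left open.

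## References

[S] The source manuscript, on the extended Bregman divergence and minimum GSB\* divergence estimation under continuous models. It continues Basak and Basu (2021), and the result treated here is its Theorem 1, Section 6.

Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. *Ann. Math. Statist.* 29, 813–828.

Basak, S. and Basu, A. (2021). The extended Bregman divergence and parametric estimation. arXiv:2101.09183.

Basu, A. and Lindsay, B. G. (1994). Minimum disparity estimation for continuous models: efficiency, distributions and robustness. *Ann. Inst. Statist. Math.* 46, 683–705.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.* 5, 445–463.

Ghosh, A. (2015). Asymptotic properties of minimum S-divergence estimator for discrete models. *Sankhyā A* 77. arXiv:1403.6295.

Ghosh, A. and Basu, A. (2017). The minimum S-divergence estimator under continuous models: the Basu–Lindsay approach. *Statist. Papers* 58, 341–372.

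Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proc. Fifth Berkeley Symp.* 1, 221–233.

Kuchibhotla, A. K. and Basu, A. (2017). On the asymptotics of minimum disparity estimation. *TEST* 26, 481–502.

Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *Ann. Statist.* 22, 1081–1114.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* 57, 1027–1057.

Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.
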